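\documentclass[a4paper,12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,float}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks=true,linkcolor=blue]{hyperref}

\newtheorem{dfn}{Definition}[section]
\newtheorem{lem}[dfn]{Lemma}
\newtheorem{thm}[dfn]{Theorem}
\theoremstyle{definition}
\newtheorem{rem}[dfn]{Remark}

\title{A Short Convergence Proof for the Two-Step Inertial Proximal Point Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
This paper gives a short proof of the theorem of Iyiola and Shehu that the two-step inertial proximal point algorithm converges weakly to a zero of a maximal monotone operator. After a shift of the iterates, adding three one-line inequalities shows that a sum of squares decreases, and Opial's argument finishes the proof. The proof covers a strictly larger set of parameters. It also gives their non-asymptotic $O(1/n)$ rate with a smaller constant.
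\end{abstract}

\section{Introduction}\label{sec:intro}
Let $A:H\to 2^H$ be a maximal monotone operator on a real Hilbert space $H$. We are concerned with the problem
\begin{equation}\label{problem}
\text{find } x\in H \text{ such that } 0\in A(x),
\end{equation}
whose solution set is $A^{-1}(0)$. For $\lambda>0$ we write $J_\lambda^A:=(I+\lambda A)^{-1}$.

\medskip\noindent
\textbf{Related works.}
The proximal point algorithm (PPA) $x_{n+1}=J_\lambda^A(x_n)$ for \eqref{problem} goes back to Martinet \cite{Martinet} and Rockafellar \cite{Rock}. Alvarez and Attouch \cite{AA} applied the resolvent at $x_n+\theta(x_n-x_{n-1})$ and obtained weak convergence for $0\le\theta<\frac13$; see \cite{MFP} for a recent version of their argument. Iyiola and Shehu \cite{IS} applied it at
\[
y_n=x_n+\theta(x_n-x_{n-1})+\delta(x_{n-1}-x_{n-2}).
\]
Their main result \cite[Theorem 3.2]{IS} says that $\{x_n\}$ converges weakly to a solution of \eqref{problem} if a solution exists and $(\delta,\theta)$ belongs to
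\[
\mathcal G:=\Big\{(\delta,\theta):\ 0\le\theta<\frac13,\ \ \frac{3\theta-1}{3+4\theta}<\delta\le0\Big\}.
\]

Their proof is the simplest one known to us, and its computations reappear in the later work \cite{IJS}. For a solution $x^*$, it is built on the combination
\begin{equation}\label{old}
\|x_n-x^*\|^2-\theta\|x_{n-1}-x^*\|^2-\delta\|x_{n-2}-x^*\|^2 .
\end{equation}
It expands $\|y_n-x^*\|^2$ and $\|x_{n+1}-y_n\|^2$ into six terms each, estimates three cross terms, and determines the signs of the resulting coefficients. A separate estimate shows that the Lyapunov function is nonnegative. The outcome is convergence of \eqref{old} rather than of $\|x_n-x^*\|$, so Opial's argument must also be reworked for three consecutive iterates.

\medskip\noindent
\textbf{Advantages of shifting the iterates.}
We apply the weights in \eqref{old} to the points instead of the squared distances, and work with
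\[
z_n=\frac{x_n-\theta x_{n-1}-\delta x_{n-2}}{1-\theta-\delta}.
\]
Neither expansion is then needed. The Lyapunov function is a sum of squares, a single constant has to be less than $1$, and Opial's argument applies in its usual form.

Shifts of this kind are known for one-step inertia, for instance for the heavy-ball method \cite{GFJ}. The closest earlier argument is that of Morin, Banert and Giselsson \cite[Lemma 3.1, Corollary 4.1]{MBG}, which covers $\delta=0$ and $-1<\theta<\frac13$. In that case $z_n$ is their corrected iterate, and our proof begins and ends as theirs does. They use a bound on the correction by a multiple of $\|x_n-x_{n-1}\|$, which is not available when $\delta\ne0$. Our inequality \eqref{one} is a case of their (5), and it is also the basic estimate behind the hybrid extragradient method of Solodov and Svaiter \cite{SS}. Positive definite quadratic Lyapunov functions for multistep schemes go back to Dahlquist's $G$-stability theory \cite{Dahl}.

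\medskip\noindent
\textbf{Our contribution.}
We carry the shift over to two-step inertia and give an explicit Lyapunov function for it. This proves the theorem of Iyiola and Shehu for arbitrary starting points, on a region that strictly contains $\mathcal G$ and allows either sign of $\theta$ and $\delta$. Their rate \cite[Theorem 3.4]{IS} follows from the same inequality. No result of \cite{IS} or \cite{MBG} is used.

\medskip\noindent
\textbf{Outline.}
Section \ref{sec:prelim} recalls Opial's argument. Section \ref{sec:main} states the method and proves weak convergence and the rate. Section \ref{sec:appl} records a consequence for Douglas--Rachford splitting, and Section \ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:prelim}
We write $\to$ for strong and $\rightharpoonup$ for weak convergence.

\begin{dfn}
An operator $A:H\to2^H$ is monotone if $\langle x-y,u-v\rangle\ge0$ whenever $u\in A(x)$ and $v\in A(y)$. It is maximal monotone if, in addition, no pair can be added to its graph without destroying monotonicity.
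\end{dfn}

For maximal monotone $A$, the resolvent $J_\lambda^A$ is single-valued and defined on all of $H$ \cite{Minty}. By definition, $x=J_\lambda^A(y)$ means $y-x\in\lambda A(x)$. The next lemma is the classical closing step for proximal methods \cite{Opial,Rock}, proved here for completeness.

\begin{lem}\label{opial}
Let $A$ be maximal monotone with $A^{-1}(0)\neq\emptyset$. Suppose that $u_n\in A(x_n)$, that $u_n\to0$, and that $\|x_n-x^*\|$ converges for every $x^*\in A^{-1}(0)$. Then $\{x_n\}$ converges weakly to a zero of $A$.
\end{lem}

\begin{proof}
The sequence is bounded, so it suffices to show that its weak subsequential limits are zeros of $A$ and coincide. Let $x_{n_k}\rightharpoonup v$. Whenever $w\in A(x)$, we have $\langle x-v,w\rangle=\lim_k\langle x-x_{n_k},w-u_{n_k}\rangle\ge0$, so $0\in A(v)$ by maximality. If $v'$ is another such limit, then $\|x_n-v\|^2-\|x_n-v'\|^2$ converges, and hence so does $\langle x_n,v-v'\rangle$. Thus $\langle v,v-v'\rangle=\langle v',v-v'\rangle$, that is, $v=v'$.
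\end{proof}

\section{Main Results}\label{sec:main}

\subsection{Motivation from the Heavy-Ball System}
In the variable $z=x+\dot x/\beta$, the heavy-ball system $0\in\ddot x+\beta\dot x+A(x)$ reads $-\beta\dot z\in A(x)$. So $z$ follows a first-order flow in which $A$ is evaluated at the nearby point $x$. Relation \eqref{shift} below is the discrete counterpart. This analogy explains the choice of $z_n$ and plays no role in the proofs.

\subsection{The Method}
Our only assumption on the real parameters $\theta$ and $\delta$ is
\begin{equation}\label{cond}
2|\theta+\delta|+2|\delta|<1-\theta-\delta .
\end{equation}
It holds throughout $\mathcal G$. Indeed, there $\delta\le0\le\theta$, so $|\theta+\delta|\le\theta-\delta$ and
\begin{equation}\label{incl}
\begin{aligned}
1-\theta-\delta-2|\theta+\delta|-2|\delta|&\ge1-3\theta+3\delta\\
&\ge 1-3\theta+(3+4\theta)\delta=:c_2>0 .
\end{aligned}
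\end{equation}
Apart from the wider choice of parameters, the method is \cite[Algorithm 1]{IS}.

\begin{algorithm}[H]
\caption{Two-step inertial PPA}\label{alg}
\begin{algorithmic}[1]
\State Fix $\lambda>0$, parameters $\theta,\delta$ obeying \eqref{cond}, and any $x_{-1},x_0,y_0\in H$.
\State For $n=0,1,2,\dots$, put
\[
x_{n+1}=J_\lambda^A(y_n),\qquad y_{n+1}=x_{n+1}+\theta(x_{n+1}-x_n)+\delta(x_n-x_{n-1}).
\]
\end{algorithmic}
\end{algorithm}

\subsection{Convergence Analysis}
Put
\[
s:=1-\theta-\delta,\qquad a:=\frac{\theta+\delta}{s},\qquad b:=\frac{\delta}{s},\qquad q:=2(|a|+|b|).
\]
Condition \eqref{cond} says that $s>0$ and $q<1$.

\begin{thm}\label{main}
Let $A:H\to2^H$ be maximal monotone with $A^{-1}(0)\ne\emptyset$. Under \eqref{cond}, and in particular for every $(\delta,\theta)\in\mathcal G$, the iterates $\{x_n\}$ of Algorithm \ref{alg} converge weakly to a zero of $A$.
\end{thm}

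\begin{proof}
Write $d_n:=x_n-x_{n-1}$. For $n\ge1$, let $r_n:=ad_n+bd_{n-1}$ and $z_n:=x_n+r_n$. Then $sz_n=x_n-\theta x_{n-1}-\delta x_{n-2}$, and therefore
\begin{equation}\label{shift}
s(z_n-z_{n+1})=\theta d_n+\delta d_{n-1}-d_{n+1}=y_n-x_{n+1}\in\lambda A(x_{n+1}).
\end{equation}
For any $x^*\in A^{-1}(0)$ we have
\begin{align}
\|z_{n+1}-x^*\|^2+\|x_{n+1}-z_n\|^2&\le\|z_n-x^*\|^2+\|r_{n+1}\|^2,\label{one}\\
\tfrac12\|d_{n+1}\|^2&\le\|x_{n+1}-z_n\|^2+\|r_n\|^2,\label{two}\\
2\|r_{n+1}\|^2&\le q|a|\,\|d_{n+1}\|^2+q|b|\,\|d_n\|^2.\label{three}
\end{align}
In \eqref{one}, since $r_{n+1}=z_{n+1}-x_{n+1}$, the right side minus the left side equals $2\langle z_n-z_{n+1},x_{n+1}-x^*\rangle$, which is nonnegative by \eqref{shift} and monotonicity. Inequalities \eqref{two} and \eqref{three} are the Cauchy--Schwarz inequality for the sums $d_{n+1}=(x_{n+1}-z_n)+r_n$ and $r_{n+1}=ad_{n+1}+bd_n$.

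Set
\[
E_n:=\|z_n-x^*\|^2+\|r_n\|^2+q|b|\,\|d_n\|^2\ \ge0 .
\]
Adding \eqref{one}--\eqref{three} and using $q|a|+q|b|=q^2/2$ gives
\begin{equation}\label{descent}
E_{n+1}+\frac{1-q^2}{2}\,\|d_{n+1}\|^2\le E_n .
\end{equation}
Hence $E_n$ converges and $d_n\to0$. Then $r_n\to0$, so $\|z_n-x^*\|$ converges, and $\|x_n-x^*\|$ has the same limit. By \eqref{shift}, the vectors $(y_n-x_{n+1})/\lambda\in A(x_{n+1})$ tend to $0$. Lemma \ref{opial} now gives the result.
\end{proof}

\begin{rem}\label{sharp}
(a) Condition \eqref{cond} is strictly weaker than $(\delta,\theta)\in\mathcal G$. For example, it allows $\theta=-\delta$ for every $0\le\theta<\frac12$.

\smallskip\noindent
(b) For $\delta\ge0$, the condition cannot be improved except possibly on its boundary. In this case \eqref{cond} says that $3\theta+5\delta<1$ and $\delta-\theta<1$. Regard $\mathbb C$ as a real Hilbert space. For $0<\omega\le\pi$, the divergent sequence $x_n=e^{in\omega}$ has extrapolated points $y_n=(1+\mu(\omega))x_{n+1}$, where
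\[
\mu(\omega):=(1+\theta)e^{-i\omega}-(\theta-\delta)e^{-2i\omega}-\delta e^{-3i\omega}-1 .
\]
If $\operatorname{Re}\mu(\omega)>0$, then $A(x):=\mu(\omega)x/\lambda$ is maximal monotone, $A(0)=0$, and $x_{n+1}=J_\lambda^A(y_n)$. Such an $\omega$ exists when $3\theta+5\delta>1$ or $\delta-\theta>1$, because
\[
\operatorname{Re}\mu(\omega)=\tfrac12(3\theta+5\delta-1)\omega^2+O(\omega^4),\qquad \mu(\pi)=2(\delta-\theta-1).
\]
We make no claim of optimality for $\delta<0$.
\end{rem}

Summing \eqref{descent} gives the rate. As in \cite[Theorem 3.4]{IS}, the method now starts from $x_{-2}=x_{-1}=x_0$, and we read $y_0$ as the corresponding extrapolated point, namely $x_0$.

\begin{thm}\label{rate}
In the setting of Theorem \ref{main}, let $x_{-2}=x_{-1}=x_0=y_0$ and $t:=|\theta|+|\delta|$. For all $x^*\in A^{-1}(0)$ and $n\ge2$,
\begin{equation}\label{ratebound}
\min_{0\le j\le n-2}\|x_{j+1}-y_j\|^2\le\frac{C\,\|x_0-x^*\|^2}{n-1},\qquad C:=\frac{2(1+t)^2}{1-q^2}.
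\end{equation}
If $(\delta,\theta)\in\mathcal G$, then $C\le\frac83\,(1-\theta-\delta)/c_2$, with $c_2$ as in \eqref{incl}.
\end{thm}

\begin{proof}
Now \eqref{shift}--\eqref{descent} also hold for $n=0$, with $d_{-1}=d_0=0$ and $E_0=\|x_0-x^*\|^2$. By \eqref{shift}, the triangle inequality in $\ell^2(H)$, and \eqref{descent},
\[
\sum_{j\ge0}\|x_{j+1}-y_j\|^2\le(1+t)^2\sum_{j\ge0}\|d_{j+1}\|^2\le CE_0 .
\]
This implies \eqref{ratebound}. On $\mathcal G$, \eqref{incl} gives $t<\frac13$ and $s(1-q)\ge c_2$. Moreover $t=(\theta+\delta)+2|\delta|$ there, so $st=(1-t)(\theta+\delta)+2|\delta|\le sq$. Thus $t\le q$, and
\[
C\le\frac{2(1+t)}{1-q}\le\frac{8s}{3c_2}.\qedhere
\]
\end{proof}

\begin{rem}
The constant in \cite[Theorem 3.4]{IS} is $3(1+\theta^2+\delta^2)(1-\theta-\delta)/c_2$, with the same $c_2$. Theorem \ref{rate} therefore contains that result.
\end{rem}

\section{Applications}\label{sec:appl}
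Theorem \ref{main} applies to any method that iterates a resolvent. As an example, let $B_1,B_2$ be maximal monotone and consider the Douglas--Rachford operator
\[
G:=J_\lambda^{B_1}\circ(2J_\lambda^{B_2}-I)+I-J_\lambda^{B_2}.
\]
Eckstein and Bertsekas \cite{EB} showed that $G=(I+M)^{-1}$ for a maximal monotone operator $M$. The zeros of $M$ are the fixed points of $G$. If there is one, then Algorithm \ref{alg} with $G$ in place of $J_\lambda^A$, which is the iteration of \cite[Algorithm 5]{IS}, converges weakly to a fixed point $v$ whenever \eqref{cond} holds. The point $x=J_\lambda^{B_2}(v)$ satisfies $v-x\in\lambda B_2(x)$ and $x-v\in\lambda B_1(x)$, so it is a zero of $B_1+B_2$.

\section{Conclusion}\label{sec:concl}
In the shifted variable $z_n$, the two-step inertial PPA takes the first-order form \eqref{shift}. One use of monotonicity and two uses of the Cauchy--Schwarz inequality then give the descent inequality \eqref{descent}. Both the weak convergence theorem and the $O(1/n)$ rate of Iyiola and Shehu follow from it, under the weaker condition \eqref{cond}.

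\end{document}
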